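# Age of Information in FCFS Multiple Sensing: The Half-Load Law and a Sharp Lower Bound without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several servers that sense the same source can keep a monitor fresher than one server can. Javani, Zorgui and Wang observed numerically that, with Poisson sensing and first-come-first-serve (FCFS) queues, the best load per server stays near 0.5. We explain this observation and determine how much a large network can gain from any other stationary schedule that uses no feedback.

For $n$ identical servers with Poisson sensing and any service law of finite variance, the optimal common load tends to $1/2$. For exponential service of rate $\mu$, the resulting average age is asymptotic to $2.5066\ldots/(\mu\sqrt n)$. We prove that the best constant over all stationary feedback-free schedules, including those coordinated across servers, is $1.9639\ldots$. Periodic sensing at load $\rho_*=0.5693\ldots$ attains it. The bound extends to a sharp asymptotic age region for a fixed number of sources and many heterogeneous exponential servers, none of which dominates. For one source and any finite number of independent exponential servers with given loads at most $\rho_*$, periodic sensing minimizes the age exactly, in the usual stochastic order.

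## I. Introduction

Environmental monitoring, vehicular networks and market data feeds often rely on several devices that report the same quantity. The receiver keeps the most recent report. The time since that report was generated is the age of information (AoI) [1].

Javani, Zorgui and Wang [2] modeled this situation by $n$ servers that sense a source at independent Poisson instants. They computed the average AoI under last-come-first-serve (LCFS) service with preemption. They also made two numerical observations about FCFS service: it is worse than LCFS, and its best load is about 0.5 for all $n\le50$. A sensor often cannot recall a packet from its link, but it can choose when to sense. In this paper, we ask how far that choice can improve the FCFS network.

The extended version [3] reports optimal Poisson loads between 0.5 and 0.53. Bhati, Pillai and Vaze [4] multiplied the single-queue age tails of Inoue et al. [5] and found the load 0.5334 for two identical servers. For general $n$ they used a gamma approximation, which returns the single-server optimum of about 0.53. Two Poisson-fed FCFS queues are also studied in [6], and tail bounds for parallel channels are given in [7].

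For one FCFS queue with exponential service, periodic updates minimize the average AoI among renewal processes [8]. They also minimize the mean delay among all arrival processes of a given rate, by a convexity argument of Hajek [9]. These results do not answer our question. The age at the monitor is a minimum over servers, so it is governed by the *lower tails* of the individual ages, which convex comparisons do not control. Indeed, Whitt [10] showed for service times that determinism need not minimize the probability of waiting.

We prove the following.

- For identical servers with Poisson sensing and any service law of finite variance, the optimal common load tends to $1/2$ (Theorem 1).
- At an exponential server of rate $\mu$, no stationary feedback-free schedule makes updates find the server idle at a rate above $c_*\mu$, where $c_*=0.4072\ldots$. Poisson sensing reaches only $\mu/4$ (Theorem 2).
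- For one source and independent exponential servers with given loads at most $\rho_*$, periodic sensing stochastically minimizes AoI for every $n$. For a class that includes lognormal and Pareto service, this holds at loads up to $1/5$ (Theorem 3).
- For large exponential networks with a fixed number of sources, we give a lower bound that allows coordination and all stable loads, and a matching schedule (Theorems 4 and 5). For identical servers and one source, the largest asymptotic reduction from the best Poisson AoI is about 21.7%.

The main tool is Ehrhard's inequality [11]. Its use for lower tails of convex functions of Gaussian and exponential variables follows Paouris and Valettas [12].

Section II gives the model. Section III treats Poisson sensing, and Section IV bounds the waiting time at one server. Section V derives the network bounds, and Section VI concludes.

## II. System Model and Preliminaries

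*Notation.* Vectors are in boldface, $\mathbf 1$ is the all-one vector, and $\mathbf e_1$ is the first unit vector. The standard normal distribution function and density are $\Phi$ and $\varphi$. We write $x_+=\max(x,0)$.

There are $m$ sources and $n$ servers. Each server has an unlimited FCFS queue and discards nothing. Service times are independent. At server $j$ they are identically distributed with mean $1/\mu_j$, and they are exponential unless we say otherwise.

A *schedule* specifies when each server generates an update and which source it senses. We make three assumptions throughout.

1. The schedule is *feedback-free*, meaning that it is independent of the service times.
2. The $n$ labeled update streams are jointly stationary.
3. The generation times at server $j$ form a simple ergodic point process of rate $\lambda_j$, with load $\rho_j=\lambda_j/\mu_j\in(0,1)$.

The streams need not be renewal processes, and they may depend on each other. The rate of source $i$ at server $j$ is $\lambda_j^{(i)}$. *Periodic sensing* means equally spaced updates with independent uniform phases at the servers.

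All queues are in steady state. The age $\Delta_i(t)$ is $t$ minus the latest generation time among the delivered updates of source $i$. The average AoI is $\Delta_i=\mathbb E[\Delta_i(0)]$, and we drop $i$ when $m=1$. We write $P^0$ for probability as seen by a typical update (Palm probability), and $W$ for its waiting time. The standard formulas of Campbell, Loynes, Takács and Pollaczek–Khinchine, and Palm inversion, can be found in [13], [14].

**The periodic queue.** Take exponential service of mean 1 and period $T=1/\rho>1$. Let $p\in(0,1)$ solve $p=1-e^{-Tp}$, and put $\sigma=1-p$ and $s=T\sigma$. The sojourn time is exponential with rate $p$, and [14]
$$P^0(W\le u)=F(T,u):=1-\sigma e^{-pu},\qquad u\ge0. \tag{1}$$
With $v=Tp$ we have
$$\sigma=e^{-v},\qquad T=\frac{v}{1-e^{-v}},\qquad s=\frac{v}{e^v-1},\qquad \frac{dp}{dT}=\frac{p\sigma}{1-s}. \tag{2}$$
Thus $v$ and $p$ increase with $T$, while $s$ decreases. A star marks the point where $s=1/2$, that is, $e^{v_*}=1+2v_*$:
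$$v_*=1.25643\ldots,\quad p_*=0.71533\ldots,\quad \rho_*=1/T_*=0.56933\ldots,\quad c_*:=\rho_*p_*=0.40726\ldots$$
Define $c(\rho)=\rho p$ for $\rho\le\rho_*$, and $c(\rho)=c_*$ for $\rho>\rho_*$. By (2), the derivative of $\rho p$ in $\rho$ is $p(1-2s)/(1-s)$. Hence $c$ is nondecreasing. Also $c_*\rho\le c(\rho)\le c_*$.

**Lemma 1** (Ehrhard [11])**.** *Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^N$. For convex sets $A,B$ of positive measure and $0<\theta<1$,*
$$\Phi^{-1}\big(\mathcal N(\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(\mathcal N(A))+(1-\theta)\,\Phi^{-1}(\mathcal N(B)).$$

We call a service law *Gaussian-convex* if it is the law of $\psi(\xi)$, where $\xi$ is standard normal and $\psi$ is convex, nondecreasing and nonconstant. The exponential law qualifies, with $\psi(x)=-\ln\Phi(-x)$. So do lognormal laws and increasing convex functions of an exponential variable, such as Pareto laws.

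**Lemma 2.** *Let $m=1$, with arbitrary service laws. The age produced by one server alone has the law of $M+X$, where $M=\max(R,V)$. Here $R$ is its first generation time after 0, $V$ is its workload at time 0, and $X$ is an independent service time. If the streams are independent, the tail of the age at the monitor is the product of the individual tails.*

*Proof.* Under FCFS, the age at time $x$ is at most $x$ exactly when the first update generated after 0 has been delivered. That update enters service at time $M$. Stationarity gives the first claim. The second holds because the age at the monitor is the minimum of the individual ages. ∎

## III. AoI in Homogeneous Networks with Poisson Sensing

In this section, $m=1$ and the servers are identical, with $\mu=1$. They sense at independent Poisson instants with a common load $\rho$. Write $\Delta(n,\rho)$ for the average AoI.

**Theorem 1.** *For every service law of finite variance, $\Delta(n,\cdot)$ has a minimizer for all large $n$, and any minimizers $\rho_n$ tend to $1/2$. For exponential service,*
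$$\rho_n=\frac12+\frac{1+o(1)}{\sqrt{18\pi n}},\qquad \Delta(n,\rho_n)\sim\Delta(n,1/2)\sim\sqrt{2\pi/n}.$$

*Proof.* Here $R$ is exponential with rate $\rho$ and independent of $V$. By the Pollaczek–Khinchine formula, $V$ is a sum of $k$ independent variables with probability $(1-\rho)\rho^k$, and each variable has density at most 1. So for $0\le y<1$ we have $1-\rho\le P(V\le y)\le(1-\rho)/(1-y)$, and therefore
$$\rho(1-\rho)\,y(1-y)\le P(M\le y)\le\rho(1-\rho)\frac{y}{1-y}. \tag{3}$$
Let $x_{\min}$ be the essential infimum of $X$. Put $H_\rho(x)=P(M+X-x_{\min}\le x)$ and $H=H_{1/2}$. By Lemma 2,
$$\Delta(n,\rho)=x_{\min}+\int_0^\infty(1-H_\rho(x))^n\,dx.$$

Fix $0<\eta<1/2$, and choose $x_0\in(0,1)$ with $\theta:=(1-4\eta^2)/(1-x_0)^2<1$. If $|\rho-1/2|\ge\eta$, then (3) gives $H_\rho\le\theta H$ on $[0,x_0]$. Since $H$ is continuous and $H(x_0)>0$, there is $x_1<x_0$ with $H(x_1)>\theta H(x_0)$. Thus
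$$\Delta(n,\rho)-\Delta(n,\tfrac12)\ge(x_0-x_1)\big[(1-\theta H(x_0))^n-(1-H(x_1))^n\big]-(1-H(x_0))^{n-1}\Delta(1,\tfrac12).$$
Finite variance makes $\Delta(1,\frac12)$ finite. The first power has the largest base, so the right side is positive for large $n$, uniformly over these $\rho$. By Fatou's lemma, $\Delta(n,\cdot)$ is lower semicontinuous. Hence minimizers exist and lie within $\eta$ of $1/2$.

For exponential service,
$$H_\rho(x)=\int_0^xe^{y-x}(1-e^{-\rho y})(1-\rho e^{-(1-\rho)y})\,dy=\rho(1-\rho)\frac{x^2}{2}-\rho(1-\rho)^2\frac{x^3}{6}+O(x^4).$$
This function is analytic. Both $1-H_\rho$ and $\partial_\rho H_\rho$ decay exponentially in $x$, uniformly for $\rho\in[1/4,3/4]$. Along any sequence $\rho\to1/2$, Laplace's method therefore gives
$$\int_0^\infty x^k(1-H_\rho)^n\,dx\sim J_k:=\int_0^\infty x^ke^{-nx^2/8}\,dx.$$
The case $k=0$ gives the claimed average AoI.

Finally, $\int_0^\infty(1-H_\rho)^{n-1}\partial_\rho H_\rho\,dx=0$ at $\rho=\rho_n$, where
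$$\partial_\rho H_\rho=(\tfrac12-\rho_n)x^2+(\tfrac1{24}+o(1))x^3+O(x^4).$$
Hence $\rho_n-\frac12\sim J_3/(24J_2)=1/\sqrt{18\pi n}$. ∎

The factor $\rho(1-\rho)$ in (3) is the rate of updates that find the server idle. In a large network these updates determine the age, so we next maximize their rate over all schedules.

## IV. Waiting Times under Arbitrary Sensing

Consider one server with mean service time 1. Let $X_1,X_2,\ldots$ be independent service times, and put $S_l=X_1+\dots+X_l$. For a nonnegative sequence $\mathbf z$, put $a_l=z_1+\dots+z_l$ and
$$f_N(\mathbf z)=P(S_l\le a_l\text{ for all }l\le N),\qquad f=\lim_{N\to\infty}f_N.$$
Let $\mathbf Z$ list the gaps between updates, going backward from a typical update. Each gap has mean $1/\rho$, and Loynes' formula gives
$$P^0(W\le u)=\mathbb E^0 f(\mathbf Z+u\mathbf e_1). \tag{4}$$

The function $f$ is not concave, so Jensen's inequality does not apply. We show that it nevertheless lies below its tangent planes at the periodic points with $T\ge T_*$. Lemma 3 handles the region where the plane is at least $1/8$, and Lemma 4 handles the rest.

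**Lemma 3.** *Let the service law be Gaussian-convex. Let $\mathbf z^0$ be an interior point of $\{f_N>0\}\subset\mathbb R^N$ with $f_N(\mathbf z^0)\ge0.713$. There is a nondecreasing affine function $\ell$ such that*
$$\ell(\mathbf z^0)=f_N(\mathbf z^0),\qquad f_N\le\max(\ell,1/8).$$
*If $f_N$ is differentiable at $\mathbf z^0$, then $\ell$ is its tangent plane.*

*Proof.* We have $f_N(\mathbf z)=\mathcal N(K_{\mathbf z})$, where
$$K_{\mathbf z}=\{\boldsymbol\xi:\psi(\xi_1)+\dots+\psi(\xi_l)\le a_l\text{ for all }l\le N\}.$$
These sets are convex, and $\theta K_{\mathbf z}+(1-\theta)K_{\mathbf z'}\subseteq K_{\theta\mathbf z+(1-\theta)\mathbf z'}$. Also $f_N<1$, because $\psi$ is unbounded. By Lemma 1, $\Phi^{-1}\circ f_N$ is finite and concave on $\{f_N>0\}$. It is nondecreasing, so it has a nondecreasing affine majorant $h$ that touches it at $\mathbf z^0$.

Put $y=h(\mathbf z^0)$ and $L(w)=\Phi(y)+\varphi(y)(w-y)$. Since $\Phi(0.56)=0.71226\ldots$, we have $y>0.56$. It suffices to prove $\Phi\le\max(L,1/8)$ and to take $\ell=L\circ h$.

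The line $L$ equals $1/8$ at
$$w_0=y-\frac{\Phi(y)-1/8}{\varphi(y)}.$$
The derivative of $w_0$ in $y$ is $-y(\Phi(y)-1/8)/\varphi(y)<0$. Using $\varphi(0.56)=0.34104\ldots$, we obtain $w_0<-1.16$. Hence $\Phi(w_0)<0.124<1/8$, which settles $w\le w_0$.

The difference $L-\Phi$ increases on $(-\infty,-y]$, decreases to zero on $[-y,y]$, and then increases. It is positive at $w_0$, so it is nonnegative for all $w\ge w_0$. ∎

**Lemma 4.** *Let service be exponential. Put*
$$(g_1,\ldots,g_5)=(0.2,\ 0.08,\ 0.04,\ 0.025,\ 0.016),\qquad G(\mathbf z)=\sum_{k=1}^5g_kz_k.$$
*If $G(\mathbf z)\le1/8$, then $f(\mathbf z)\le G(\mathbf z)$.*

*Proof.* Write $G=G(\mathbf z)$ and $Y=\sum_{k=2}^5g_kX_k$. The $g_k$ decrease, so summation by parts shows that the event defining $f$ implies $g_1X_1+Y\le G$. The density of $X_1$ is at most 1, and $8G\le1$. Thus
$$f(\mathbf z)\le\frac{\mathbb E(G-Y)_+}{g_1}\le\frac{G}{g_1}\,\mathbb E(1-8Y)_+.$$
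The inequality $3(1-x)\le e^{2-3x}$ gives
$$\mathbb E(1-8Y)_+\le\frac{e^2}{3}\prod_{k=2}^5\frac1{1+24g_k}=\frac{e^2/3}{2.92\cdot1.96\cdot1.6\cdot1.384}<0.195<g_1.\qquad∎$$

**Theorem 2.** *Consider any stationary feedback-free schedule at one server of mean service time 1 and load $\rho<1$.*

*(a) If service is exponential and $\rho\le\rho_*$, then $W$ is stochastically at least the waiting time under periodic sensing at the same load.*

*(b) If service is exponential, then $\rho P^0(W=0)\le c(\rho)\le c_*$.*

*(c) The conclusion of (a) also holds for every Gaussian-convex service law if $\rho\le1/5$.*

*Proof.* First let service be exponential, and fix $T\ge T_*$ and $u\ge0$. We construct $\gamma_k\ge0$ such that, for all $\mathbf z\ge0$,
$$f(\mathbf z+u\mathbf e_1)\le\ell(\mathbf z):=\alpha+\sum_{k\ge1}\gamma_kz_k,\qquad \sum_k\gamma_k=\partial_TF,\qquad \alpha=F-T\partial_TF. \tag{5}$$
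Here $F=F(T,u)$ is given by (1).

*Step 1: the tangent plane.* Regard $f_N$ as a function of $a_1,\ldots,a_N$. It is smooth on $0<a_1<\dots<a_N$. At the point $a_l=lT+u$, its $l$-th partial derivative is $d_l(u)f_{N-l}(T\mathbf 1)$, where $f_0=1$ and
$$d_l(u)=e^{-(lT+u)}\operatorname{vol}\{0\le y_1\le\dots\le y_{l-1}:\ y_k\le kT+u\text{ for all }k<l\}.$$
Indeed, $d_l(u)$ is the density of $S_l$ at $lT+u$ on the event that the earlier constraints hold. The second factor is the probability that the later constraints then hold.

The quantity $d_l(u)$ is at most the Erlang density of $S_l$ at $lT+u$. It therefore decays exponentially in $l$, locally uniformly in $T>1$. Also $f_{N-l}(T\mathbf 1)\to p$ as $N\to\infty$. By dominated convergence, $\partial_TF=p\sum_l l\,d_l(u)$. We set
$$\gamma_k=p\sum_{l\ge k}d_l(u),$$
which gives the sum required in (5).

Lemma 3 applies at $T\mathbf 1+u\mathbf e_1$, where $f_N\ge p\ge p_*>0.713$. Letting $N\to\infty$ gives
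$$f(\mathbf z+u\mathbf e_1)\le\max(\ell(\mathbf z),1/8). \tag{6}$$
Dominated convergence justifies this limit when $\ell(\mathbf z)<\infty$, and otherwise (6) is trivial.

*Step 2: the slopes.* Clearly $d_l(u)\ge e^{-u}d_l(0)$. Given $S_l=lT$, almost surely exactly one cyclic shift of $X_1,\ldots,X_l$ satisfies $S_k\le kT$ for all $k\le l$. Together with $Te^{-T}=se^{-s}$, this gives
$$d_l(0)=\frac{(lT)^{l-1}e^{-lT}}{l!}=\sigma\,\frac{(ls)^{l-1}e^{-ls}}{l!}=\sigma P(Q_s=l).$$
Here $Q_s$ has the Borel law, the law of the total size of a branching process with Poisson($s$) offspring.

Keeping each edge of a Poisson($1/2$) tree with probability $2s\le1$ produces a Poisson($s$) tree. A given rooted subtree with $k$ vertices survives with probability $(2s)^{k-1}$. Hence
$$P(Q_s\ge k)\ge(2s)^{k-1}P(Q_{1/2}\ge k).$$
By (2), $p\sigma/s^2=p\,(2\sinh(v/2)/v)^2$ increases with $v$. Thus $p\sigma\ge(2s)^2p_*\sigma_*$, where $p_*\sigma_*>0.2036$.

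For $k=1,\ldots,5$, the probabilities $P(Q_{1/2}\ge k)$ are at least
$$1,\quad0.3934,\quad0.2095,\quad0.1258,\quad0.0807.$$
After multiplication by $0.2036$, they exceed $g_1,\ldots,g_5$. Therefore
$$\gamma_k\ge rg_k\quad(k\le5),\qquad r:=e^{-u}(2s)^6. \tag{7}$$

*Step 3: the intercept.* Put $\delta=1-2s\ge0$. From (1) and (2),
$$1-\alpha=e^{-pu}\Big(\sigma+\frac{ps}{1-s}(1+\sigma u)\Big)\le\Big(1-\frac{p\delta}{1-s}\Big)e^{-(p-\sigma)u}\le e^{-\delta-0.43u}.$$
The last step uses $p\ge1-s$ and $p-\sigma\ge2p_*-1>0.43$. In particular, $\alpha\ge0$.

If $\alpha<1/8$, then $\delta+0.43u\le-\ln(1-\alpha)\le8\alpha/7$. Since $1-r\le u+6\delta$, it follows that
$$\alpha\ge0.875\,\delta+0.376\,u\ge0.2u+\frac{1-r}{8}. \tag{8}$$

*Step 4: proof of (5).* By (6), only the case $\ell(\mathbf z)<1/8$ remains. Then $\alpha<1/8$, so (7) and (8) give
$$\tfrac18>\ell(\mathbf z)\ge0.2u+\tfrac{1-r}{8}+rG(\mathbf z).$$
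This forces $G(\mathbf z)<1/8$. Consequently
$$\tfrac18>\ell(\mathbf z)\ge0.2u+G(\mathbf z)=G(\mathbf z+u\mathbf e_1),$$
and Lemma 4 completes the proof of (5).

*Parts (a) and (b).* By (4) and (5), for every $\rho<1$ and every $T\ge T_*$,
$$P^0(W\le u)\le F(T,u)+(1/\rho-T)\,\partial_TF(T,u).$$
For $\rho\le\rho_*$, take $T=1/\rho$. This proves (a), and also (b) in that range. For $\rho>\rho_*$, take $T=T_*$ and $u=0$. By (2), $\partial_TF=p_*/T_*=c_*$ at this point, so the right side equals $c_*/\rho$.

*Part (c).* A periodic queue of period $T'>1$ has mean idle time $T'-1$ per gap. This idle time is at most $T'$, and it is positive only if the next update does not wait. Hence $f_N(T'\mathbf 1+u\mathbf e_1)\ge1-1/T'$.

Let $T=1/\rho\ge5$, and let $\ell$ be given by Lemma 3 at $T\mathbf 1+u\mathbf e_1$. At $\frac T2\mathbf 1+u\mathbf e_1$ we have $f_N\ge1-2/T>1/8$, so $\ell\ge1-2/T$ there. Since $\ell$ is affine,
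$$\ell(u\mathbf e_1)\ge2(1-2/T)-1\ge1/5.$$
As $\ell$ is nondecreasing, $f_N(\mathbf z+u\mathbf e_1)\le\ell(\mathbf z+u\mathbf e_1)$ for all $\mathbf z\ge0$. Now (4) gives $P^0(W\le u)\le f_N(T\mathbf 1+u\mathbf e_1)$. Let $N\to\infty$. ∎

## V. AoI in Heterogeneous Networks

### A. Single Source, Any Number of Independent Sensors

We first keep the assumption of [2] that the servers sense independently.

**Theorem 3.** *Let $m=1$, and fix the loads. Suppose that each server has either exponential service with $\rho_j\le\rho_*$, or Gaussian-convex service with $\rho_j\le1/5$. Among all stationary feedback-free schedules with independent streams, periodic sensing minimizes $P(\Delta(0)>x)$ for every $x$ simultaneously.*

*If all servers are exponential, the minimum is $\prod_j\Psi_{\rho_j}(\mu_jx)$, where, with $p$ as in (1),*
$$\Psi_\rho(x)=\begin{cases}1-\rho x+\rho(1-e^{-px})/p,&0\le x\le1/\rho,\\[2pt] \rho\,e^{-p(x-1/\rho)},&x>1/\rho.\end{cases} \tag{9}$$

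*Proof.* By Lemma 2, it suffices to show that periodic sensing stochastically minimizes $M$ at each server. Scale time so that the mean service time is 1, and put $T=1/\rho$.

**Case I: $y\le T$.** Palm inversion gives
$$P(M\le y)=\rho\,\mathbb E^0\int_0^{Z_1}1\{w+W\le y\}\,dw\le\rho\int_0^yP^0(W\le u)\,du.$$
For periodic sensing this is an equality, because $Z_1=T\ge y$. By Theorem 2, periodic sensing also maximizes the right side.

**Case II: $y>T$.** Takács' formula gives
$$P(M>y)\ge P(V>y)=\rho\,\mathbb E^0\big[(W+X-y)_+-(W-y)_+\big],$$
where $X$ is independent of $W$. For periodic sensing the inequality is an equality, because $R\le T<y$. The bracket is nondecreasing in $W$, so by Theorem 2 periodic sensing minimizes the right side.

With exponential service, the periodic age is the sum of two independent variables, one uniform on $[0,T]$ and one exponential with rate $p$. Its tail is (9). ∎

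For exponential servers, the theorem covers the load 0.5 of [2]. It applies to the average AoI and to every nondecreasing age penalty.

### B. Multiple Sources, Many Sensors

We now allow all stable loads and arbitrary dependence between the streams, such as staggering by a common clock. Service is exponential. Put
$$C=\sum_{j=1}^n\mu_j^2\,c(\rho_j)\le c_*\sum_{j=1}^n\mu_j^2,\qquad \mu=\max_j\mu_j,\qquad \varepsilon=\frac{\mu}{\sqrt C}.$$
The limit $\varepsilon\to0$ describes a large network in which no server dominates. For identical servers at a fixed load, $\varepsilon$ is of order $n^{-1/2}$.

**Theorem 4.** *For exponential servers and $m=1$, every stationary feedback-free schedule satisfies*
$$\Delta\ge\sqrt{\frac{\pi}{2C}}\;e^{-3\varepsilon-3\varepsilon^2}. \tag{10}$$
*For fixed $m$, as $\varepsilon\to0$ and uniformly over such schedules,*
$$\sum_{i=1}^m\frac1{\Delta_i^2}\le(1+o(1))\,\frac{2C}{\pi}. \tag{11}$$
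*Both statements remain true if $C$ is replaced by $c_*\sum_j\mu_j^2$ throughout, including in $\varepsilon$.*

*Proof.* Condition on the schedule, which makes the servers independent. Let $q_{ij}(x)$ be the conditional probability that, by time 0, server $j$ has delivered an update of source $i$ generated in $[-x,0]$.

This event requires the first update generated by server $j$ in that interval to have service time at most $x$. So $q_{ij}\le1-e^{-\mu x}$. The function $-\ln(1-q)/q$ is increasing, and $y/(1-e^{-y})\le1+y$. Hence $-\ln(1-q_{ij})\le(1+\mu x)q_{ij}$. By Jensen's inequality,
$$P(\Delta_i(0)>x)=\mathbb E\prod_j(1-q_{ij})\ge\exp\Big(-(1+\mu x)\sum_j\mathbb Eq_{ij}\Big). \tag{12}$$

Let $\nu_{ij}$ be the rate of source-$i$ updates that find server $j$ idle. For a typical source-$i$ update at this server, $W=(W'+X'-Z_1)_+$, where primes refer to the preceding update. The variable $X'$ is independent of $(W',Z_1)$ and has density at most $\mu_j$. Hence $P^0(0<W\le y)\le\mu_jy$, and
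$$P^0(W+X\le y)\le\mu_jy\,\big(P^0(W=0)+\mu_jy\big).$$
The union bound and Campbell's formula now give
$$\mathbb Eq_{ij}\le\lambda_j^{(i)}\int_0^xP^0(W+X\le y)\,dy\le\nu_{ij}\mu_j\frac{x^2}{2}+\lambda_j^{(i)}\mu_j^2\frac{x^3}{3}.$$

Put $B_i=\sum_j\nu_{ij}\mu_j$. Theorem 2(b) and the inequality $c(\rho)\ge0.4\rho$ give
$$\sum_iB_i\le C,\qquad \sum_j\lambda_j^{(i)}\mu_j^2\le2.5\,\mu C.$$
These are the only properties of $C$ that we use, so $C$ may be replaced by any larger number. For every positive $b\ge B_i$, (12) implies
$$P(\Delta_i(0)>x)\ge\exp\big(-\tfrac12bx^2-\tfrac43\mu Cx^3-\tfrac56\mu^2Cx^4\big).$$

Integrate over $x\ge0$, and apply Jensen's inequality with the density proportional to $e^{-bx^2/2}$. Its third and fourth moments are $\sqrt{8/\pi}\,b^{-3/2}$ and $3b^{-2}$. We obtain
$$\Delta_i\ge\sqrt{\frac{\pi}{2b}}\,\exp\big(-3\mu Cb^{-3/2}-3\mu^2Cb^{-2}\big). \tag{13}$$
The choice $b=C$ gives (10).

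For (11), take $b_i=B_i+\sqrt\varepsilon\,C/m$. The exponent in (13) is then at least $-3m^{3/2}\varepsilon^{1/4}-3m^2\varepsilon$, while $\sum_ib_i\le(1+\sqrt\varepsilon)C$. ∎

The next theorem shows that every point of the bound (11) with positive shares is attained.

**Theorem 5.** *Fix $m$ and positive numbers $\theta_1,\ldots,\theta_m$ with sum 1. Let each exponential server $j$ sense periodically at load $\min(\rho_j,\rho_*)$. Each server can be assigned one source so that, as $\varepsilon\to0$,*
$$\Delta_i\sim\sqrt{\frac{\pi}{2\theta_iC}}\qquad\text{for every }i.$$

*Proof.* Each term of $C$ is at most $\mu^2=\varepsilon^2C$. So we can split the servers into consecutive groups whose contributions $C_i$ to $C$ satisfy $|C_i-\theta_iC|\le\varepsilon^2C$. Assign group $i$ to source $i$. The lower bound on $\Delta_i$ is (10), applied to this group.

For $x\le1/\mu$, formula (9) shows that the age produced by server $j$ is at most $x$ with probability at least $c(\rho_j)\mu_j^2x^2(1-\mu x/3)/2$. Therefore
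$$P(\Delta_i(0)>x)\le\exp\big(-\tfrac12C_ix^2(1-\mu x/3)\big),\qquad x\le1/\mu.$$
Each tail (9) is log-concave, since it is the tail of a sum of independent variables with log-concave densities. Their product is log-concave and equals 1 at $x=0$. It is therefore at most $\exp(-C_ix/(3\mu))$ for $x\ge1/\mu$.

Substitute $x=y/\sqrt{C_i}$. These upper bounds converge to $e^{-y^2/2}$, and for small $\varepsilon$ they are dominated by $e^{-y^2/3}+e^{-y/3}$. Integration gives the matching upper bound. ∎

For fixed positive weights $w_i$, Theorems 4 and 5 and Hölder's inequality show that the least weighted AoI with loads at most $\rho_j$ satisfies
$$\inf\sum_iw_i\Delta_i\sim\sqrt{\frac{\pi}{2C}}\,\Big(\sum_iw_i^{2/3}\Big)^{3/2}\qquad(\varepsilon\to0).$$
The optimal shares are proportional to $w_i^{2/3}$. For two LCFS servers, [2] obtained rates proportional to $w_i^{1/2}$.

Table I compares the schemes for one source and $n$ identical exponential servers. In its last two rows, each server's age is a sum of two independent exponential variables with rates $\rho\mu$ and $\mu$. For LCFS this is shown in [5]. For sensing upon delivery, the two variables are the elapsed and the previous service times. Laplace's method then gives the constant $\sqrt{\pi/(2\rho)}$.

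**Table I.** Limit of $\mu\sqrt n\,\Delta$.

| Queue | Sensing | Load | Limit |
|---|---|---|---|
| FCFS | Poisson, best common load | $1/2$ | $\sqrt{2\pi}\approx2.507$ |
| FCFS | periodic | $1/2$ | $\approx1.986$ |
| **FCFS** | **best stationary feedback-free schedule** | $\rho_*$ | $\sqrt{\pi/(2c_*)}\approx\mathbf{1.964}$ |
| LCFS | Poisson, as in [2] | $1/2$ | $\sqrt\pi\approx1.772$ |
| FCFS | upon each delivery (uses feedback) | $1$ | $\sqrt{\pi/2}\approx1.253$ |

In a large network, optimal timing is thus worth as much as multiplying the number of Poisson servers by $4c_*\approx1.63$. The comparison with LCFS in [2] also becomes sharper. For large $n$, Poisson LCFS at any fixed load above $c_*$ beats every stationary feedback-free FCFS schedule. At any fixed load below $c_*$, it loses to periodic FCFS at load $\rho_*$. The last row shows that Theorem 4 fails if feedback is allowed.

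## VI. Conclusion

In this paper, we determined how far stationary feedback-free sensing can improve a large FCFS multiple-sensing network with exponential servers. The deciding quantity is the rate of updates that find a server idle. Poisson sensing maximizes it at load $1/2$, with value $\mu/4$. The maximum over all such schedules is $c_*\mu$, and periodic sensing attains it at load $\rho_*$.

Our exact result for finite $n$ requires independent streams and bounded loads. For exponential servers, we have not decided whether it extends to loads above $\rho_*$. Future directions include this question, the best coordinated schedule for finite $n$, and the counterpart of $c_*$ for other service laws.
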